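# A deterministic online Johnson–Lindenstrauss lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection preserves the pairwise distances in a stream of observations, provided that the stream does not depend on the projection. This condition fails when later observations are chosen in response to earlier embeddings. We show that dimension reduction remains possible in that setting, with no randomness at all. We give a deterministic procedure that assigns to each of $n$ Euclidean points, on arrival and irrevocably, a vector of dimension $(\log n)^{O(\log\log n/\epsilon)}\log(2\Phi)$, where $\Phi$ bounds the aspect ratio of the stream. Every pairwise distance is preserved to within a factor $1\pm\epsilon$, for every stream and in every ambient dimension. The main ingredient is an out-of-sample extension, built from penalized least-squares fits, that can be applied repeatedly with almost no accumulation of error.

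## 1 Introduction

Given points $x_1,\dots,x_n\in\mathbb R^D$ that arrive one at a time, online dimension reduction asks for vectors $y_1,\dots,y_n\in\mathbb R^d$ such that

$$(1-\epsilon)\|x_s-x_t\|\le\|y_s-y_t\|\le(1+\epsilon)\|x_s-x_t\|,\tag{1}$$

where $y_t$ must be announced before $x_{t+1}$ is seen and may never be revised. The problem arises, for example, when embeddings are written to a nearest-neighbor index or passed to an online learner.

If the stream is fixed in advance, the lemma of Johnson and Lindenstrauss (1984) gives $d=O(\epsilon^{-2}\log n)$: draw one random matrix and apply it to every point. In an interactive system, however, the data react to the outputs. An observer who has seen the images of $d+1$ linearly independent points can compute a nonzero vector in the kernel of the matrix, and that vector violates (1).

A deterministic procedure satisfying (1) would be safe against all such feedback. Gram–Schmidt orthogonalization provides one with $d=\min\{n-1,D\}$, and we know of no published improvement in order. We prove here that, for fixed $\epsilon$, it suffices to take $d$ quasi-polynomial in $\log n$ and linear in the logarithm of the aspect ratio.

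## 2 Background and Notation

A *deterministic online embedding* is a sequence of functions $y_t=F_t(x_1,\dots,x_t)$. A guarantee that holds for every input sequence holds in particular against an adversary with unlimited computing power and full knowledge of the procedure. The *aspect ratio* of a sequence is its diameter divided by its smallest nonzero distance.

Online metric embeddings were studied by Indyk et al. (2010). For general metrics, Newman and Rabinovich (2020) proved that deterministic online embedding into Euclidean space requires polynomial distortion. Bhore et al. (2024) bounded the distortion in terms of the doubling dimension and the aspect ratio. For Euclidean inputs, no distortion is needed if the dimension is unrestricted, so the question is how small the dimension can be.

Derandomizations of the Johnson–Lindenstrauss lemma (Engebretsen et al., 2002; Sivakumar, 2002) choose a linear map after reading the whole data set. A map chosen beforehand cannot work, even if nonlinear, since it would be a bi-Lipschitz embedding of $\mathbb R^D$ into $\mathbb R^d$. Hardt and Woodruff (2013) showed that linear sketches can be attacked even when the matrix is hidden. Cherapanamjeri and Nelson (2020) answered adaptive distance queries to a fixed data set, but their data structure returns estimates rather than an embedding.

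The closest work concerns out-of-sample extension, in which an embedding of a training set is extended to new points (Bengio et al., 2003). Terminal embeddings (Elkin et al., 2017; Mahabadi et al., 2018; Narayanan and Nelson, 2019) preserve the distances from any new point to the training set in dimension $O(\epsilon^{-2}\log n)$. They do not preserve the distance between two new points.

For extensions that control all pairs, Mahabadi et al. (2018) proved two general results. Extension to the whole space is possible at the price of tripling the distortion. Extension to one point, using one more coordinate, turns distortion $1+\epsilon$ into $1+\Theta(\sqrt\epsilon)$ in the worst case. Neither bound can be iterated along a stream while retaining (1).

### 2.1 Notation

We write $H=\mathbb R^D$. The letter $C$ denotes an absolute constant, not necessarily the same at each occurrence. The symbols $\odot$ and $\otimes$ denote entrywise and tensor products. When two points or two times are under discussion, $\Delta f$ is the difference between the two values of $f$. For a finite set $S\subset H$, put

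$$K(S)=\operatorname{conv}\Big(\{0\}\cup\Big\{\frac{x-x'}{\|x-x'\|}:x,x'\in S,\ x\ne x'\Big\}\Big).$$

By padding the stream, we assume that $n=2^L$ with $L\ge4$. Throughout, $0<\epsilon\le1/2$.

We use three published results.

**Fact 1** (Johnson and Lindenstrauss, 1984). For any $N$ unit vectors in $H$ and any $0<\eta<1$, there is a linear map into dimension at most $C\eta^{-2}\log(2N)$ that changes each of their inner products, including their squared norms, by at most $\eta$.

**Fact 2** (Restricted isometries; Baraniuk et al., 2008). For any $k,N\ge1$, there are vectors $\sigma_1,\dots,\sigma_N$ of dimension at most $C\epsilon^{-2}k\log(N/\epsilon)$ such that $(1-\epsilon)\|b\|\le\|\sum_i b_i\sigma_i\|\le(1+\epsilon)\|b\|$ whenever $b\in\mathbb R^N$ has at most $k$ nonzero entries.

**Fact 3** (Hardy's inequality; Hardy et al., 1952, Chapter IX). For positive $\lambda_i$ and real $b_i$,

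$$\sum_i\lambda_i\left(\frac{\sum_{j\le i}\lambda_jb_j}{\sum_{j\le i}\lambda_j}\right)^2\le4\sum_i\lambda_ib_i^2 .$$

### 2.2 Roadmap

Section 3 describes the embedding, Section 4 states its guarantee, and Section 5 discusses what remains open. The appendix contains the full proofs.

## 3 Online Embedding by Repeated Extension

A linear map that preserves the inner products of a list of unit vectors is accurate on any moderate multiple of their symmetric convex hull. This remains true for points of the hull chosen with knowledge of the map. We therefore decompose each observation into components whose differences lie in hulls determined by the past. We compress each component separately and then superpose the results.

### 3.1 A Three-way Extension

The basic operation divides a new point into three parts. The first extends the training set, the second is set aside, and the third is a residual to be explained by later data.

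**Lemma 1.** *Let $S\subset H$ satisfy $1\le|S|\le n$, and let $0<\delta,\tau\le1/2$. There are maps $f^-,f^0,f^+:H\to H$ with $(f^-(x),f^0(x),f^+(x))=(x,0,0)$ for $x\in S$, such that for all $z,z'\in H$, writing $e=z-z'$,*

$$\Big|\|\Delta f^-\|^2+\|\Delta f^0\|^2+\|\Delta f^+\|^2-\|e\|^2\Big|\le\delta\|\Delta f^0\|^2+\tau\|e\|^2\tag{2}$$

*and*

$$\Delta f^-,\quad\Delta f^0,\quad e-\Delta f^+\ \in\ \Lambda\|e\|K(S).\tag{3}$$

*Here $\Lambda\ge1$ depends only on $L,\delta,\tau$, and $\log\Lambda\le C\delta^{-1/2}\log^2(L/(\delta\tau))$.*

The main error in (2) is charged to $f^0$, which we never split again. The parts that we do split again incur only the error $\tau$, and $\tau$ can be made small cheaply. From now on we take

$$\delta=\epsilon/4,\qquad\tau=\epsilon/(4L).$$

### 3.2 A Tree of Components

We apply Lemma 1 on a dyadic schedule, as in the logarithmic method of Bentley and Saxe (1980). Form an ordered tree whose root is the interval $\{1,\dots,n\}$. An interval $v$ with more than one element has three children. From left to right, they are its first half $v^-$, an additional leaf $v^0$, and its second half $v^+$. Singleton intervals are leaves.

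Set $u_{\rm root}(t)=x_t-x_1$. For an internal node $v$, let

$$S_v=\{u_v(s):s\le\max v^-\}.$$

Take the maps of Lemma 1 for $S_v$, and define, for every $t$,

$$u_{v^-}(t)=f^-(u_v(t)),\qquad u_{v^0}(t)=f^0(u_v(t)),\qquad u_{v^+}(t)=f^+(u_v(t)).$$

These vectors can be computed at time $t$. If $t\le\max v^-$, they equal $u_v(t),0,0$, whatever $S_v$ turns out to be. Otherwise $S_v$ is already known.

### 3.3 Stopping Weights

An observation may be spread over very many leaves, which would prevent us from superposing them. We therefore stop its descent in any subtree that is small compared with what lies to its right.

Let $\rho$ be a vector of nonnegative numbers indexed by the leaves. For a node $v$, let $\rho_v$ be the Euclidean norm of the entries in the subtree of $v$. Let $N_v$ be the norm of the entries in or to the right of that subtree. For an internal node $v$ that is a left child, put

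$$\theta_v=\min\Big\{\frac\pi2,\ \frac{(N_v/\rho_v)^\epsilon-1}{\sqrt L}\Big\},\tag{4}$$

with $\theta_v=0$ if $N_v=0$, and $\theta_v=\pi/2$ if $\rho_v=0<N_v$. Put $\theta_v=0$ at all other internal nodes and $\theta_v=\pi/2$ at leaves. Define

$$\kappa_v=\prod_{w\text{ a strict ancestor of }v}\cos\theta_w,\qquad c_v=\kappa_v\sin\theta_v .$$

Then $\sum c_v^2=1$ along every path from the root to a leaf. The minimum in (4) reaches $\pi/2$ when $N_v/\rho_v$ reaches

$$\Gamma=(1+\pi\sqrt L/2)^{1/\epsilon}.$$

At time $t$ we use the leaf entries $\rho_i(t)=\|u_i(t)\|$ and set

$$o_v(t)=c_v(t)\,u_v(t).$$

Only leaves and left children can have $c_v\ne0$. We call these *output nodes*. There are at most $3n$ of them.

### 3.4 Compression

The *closing time* $t_v$ of an output node $v$ is $\max v$ if $v$ is an interval, and $\max w^-$ if $v=w^0$.

Suppose that $v$ is not the last leaf $\{n\}$. Its *source* $\hat v$ is the lowest strict ancestor at which the path to $v$ does not take the right child. Let $K_v$ be the convex hull of the sets $K(S_w)$, where $w$ runs along the path from $\hat v$ to the parent of $v$. Each internal node $w$ is the source of at most three output nodes: $w^0$, $w^-$, and the last leaf in the subtree of $w^-$.

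For the last leaf, put $\hat v=v$ and $K_v=K(\{0,u_v(n)\})$.

In either case, $K_v$ is known at time $t_v$, and it is generated by $0$ and at most $Ln^2$ unit vectors. At time $t_v$, apply Fact 1 to these vectors with

$$\eta=\epsilon/(L^5\Lambda^2\Gamma^2),$$

obtaining a linear map $G_v:H\to\mathbb R^{d_0}$ with $d_0\le C\eta^{-2}L$. Writing $\|z\|_v=\inf\{a>0:z\in aK_v\}$ and expanding $z$ in the generators gives

$$\big|\|G_vz\|^2-\|z\|^2\big|\le\eta\|z\|_v^2,\qquad\|z\|\le\|z\|_v.\tag{5}$$

Before the stream begins, fix vectors $\sigma_v$ as in Fact 2, one for each output node, with

$$k=\big\lceil CL^2\Gamma^2\log(nL\Lambda\Phi/\epsilon)\big\rceil .$$

The embedding is

$$y_t=\sum_{v:\,t_v\le t}\sigma_v\otimes G_vo_v(t).\tag{6}$$

All choices are made by fixed rules, so $y_t$ is a function of $x_1,\dots,x_t$.

## 4 Main Results

Our main result says that (6), run with $\epsilon/C$ in place of $\epsilon$, preserves distances on every stream of bounded aspect ratio.

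**Theorem 1.** *For every $n\ge16$, $D\ge1$, $\Phi\ge1$ and $0<\epsilon\le1/2$, there is a deterministic online embedding of $n$ points of $\mathbb R^D$ into $\mathbb R^d$, where*

$$d\le(\log n)^{C\log\log n/\epsilon}\,\log(2\Phi),$$

*with the following property. For every input sequence, (1) holds for each pair $s,t$ such that $x_s=x_t$ or*

$$\max\{\|x_s-x_1\|,\|x_t-x_1\|\}\le\Phi\|x_s-x_t\|.$$

*In particular, (1) holds for all pairs if the aspect ratio is at most $\Phi$.*

*Proof.* Lemma 3 shows that the tree of components preserves distances. Lemma 4 shows that the differences of each output node's component lie in a controlled multiple of $K_v$, so that (5) applies. Lemma 5 shows that the stopping weights vary slowly and that few of them matter at any time, so that Fact 2 applies. Appendix B proves these lemmas and combines them. ∎

Data stored in finite precision automatically have bounded aspect ratio.

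**Corollary 1.** *For streams in $\{-U,\dots,U\}^D$, with $U\ge1$, there is a deterministic online embedding satisfying (1) for all pairs, in dimension $(\log n)^{C\log\log n/\epsilon}\log(2UD)$. At every time, it preserves the within-cluster sum of squares of every partition of the observed points to within a factor $(1\pm\epsilon)^2$.*

*Proof.* Take $\Phi=2U\sqrt D$. The within-cluster sum of squares is a nonnegative combination of squared pairwise distances, with coefficients depending only on the partition. ∎

**Remark 1.** For fixed $\epsilon$ and $\Phi$ polynomial in $n$, the dimension is $\exp(O((\log\log n)^2))$, which is $n^{o(1)}$. A volume argument shows that dimension $\Omega(\log n)$ is necessary even offline.

## 5 Discussion and Conclusion

We have shown that near-isometric dimension reduction requires neither advance access to the data nor randomness independent of the data.

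Our bound does not reach the offline dimension $O(\epsilon^{-2}\log n)$, for two main reasons. First, Lemma 1 uses of order $\log\log n$ successive fits, each of which enlarges the hull by a power of $\log n$. Second, the stopping weights control the number of components at each scale separately, which costs the factor $\log(2\Phi)$. We do not know whether either loss, or the dependence on $\epsilon$, is necessary.

The result concerns the dimension of the output. The procedure retains past observations and is stated in exact arithmetic. We have not analyzed its running time or tested it numerically.

# Appendix

We first construct the three-way extension and then analyze the embedding.

## A Proof of Lemma 1

We construct nonlinear maps that behave like an increasing sequence of orthogonal projections. We then combine their increments with slowly turning coefficients.

Three ingredients have precedents. The initial interpolant uses the weights of Shepard (1968), and plays the role of the extension operators with logarithmic loss of Johnson et al. (1986). Inequality (7) below is a perturbed form of the firm nonexpansiveness of proximal maps (Moreau, 1965). Slow rotation across scales appears in the one-dimensional spiral of Mahabadi et al. (2018).

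### A.1 A Sequence of Least-squares Extensions

**Lemma 2.** *Let $S$ be as in Lemma 1, let $J\ge1$, and let $0<\gamma\le1$. There are maps $\phi_1,\dots,\phi_J:H\to H$, each equal to the identity on $S$, such that for all $z,z'$, writing $e=z-z'$,*

$$\langle\Delta\phi_j,e-\Delta\phi_j\rangle\ge-\gamma\|e\|^2,\tag{7}$$

$$|\langle\Delta\phi_i,e-\Delta\phi_j\rangle|\le\gamma\|e\|^2\quad(i<j),\tag{8}$$

$$\Delta\phi_j\in(CL/\gamma)^{4J}\|e\|K(S).\tag{9}$$

*Proof.* If $|S|=1$, take constant maps. Otherwise let $\mathcal I$ be the set of ordered pairs of distinct points of $S$. Let $A:H\to\mathbb R^{\mathcal I}$ be the matrix whose row $(x,x')$ is $(x-x')^T/\|x-x'\|$. Thus $A^T\xi\in\|\xi\|_1K(S)$. Set $p=2L+4$ and $M=4/\gamma$, and note that $n^{2/p}\le2$.

For $z\notin S$, define

$$r(z)=\Big(\sum_{x\in S}\|z-x\|^{-p}\Big)^{-1/p},\qquad\chi_x(z)=\frac{r(z)^p}{\|z-x\|^p},\qquad\psi(z)=\sum_{x\in S}\chi_x(z)\,x .$$

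Put $r=0$ on $S$. In this proof, a dot denotes the derivative, at a point outside $S$, in an arbitrary unit direction $\dot z$.

We have $\sum_x\chi_x=1$ and $r\le\|z-x\|$ for every $x\in S$. Hence $|\dot r|\le r\sum_x\chi_x/\|z-x\|\le1$, and $r$ is 1-Lipschitz on $H$. By convexity and Hölder's inequality,

$$\|z-\psi\|^2\le\sum_x\chi_x\|z-x\|^2=r^2\sum_x\chi_x^{1-2/p}\le2r^2 .\tag{10}$$

Call a smooth map $m:H\setminus S\to(0,\infty)^{\mathcal I}$ an *envelope of size $B$* if

$$\|m\|\le B,\qquad\|\dot m\|\le B/r .$$

Say that $m$ *controls* a map $\phi$ if, at each point and in each unit direction, $\dot\phi=A^T(m\odot\xi)$ for some $\xi$ with $\|\xi\|\le1$. Any envelope that is entrywise larger then also controls $\phi$.

**Step 1: the initial envelope.** Let $g_x$ be the derivative of $-p\log\|z-x\|$, so that $|g_x|\le p/r$. Then

$$\dot\chi_x=\chi_x\Big(g_x-\sum_{x'}\chi_{x'}g_{x'}\Big),\qquad\dot\psi=\sum_{x,x'}\chi_x\chi_{x'}g_x(x-x').$$

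Take $m_{(x,x')}=2p\sqrt{\chi_x\chi_{x'}}$. The first formula shows that this is an envelope of size $4p^2$. The second shows that it controls $\psi$, since (10) gives $\sum_{x,x'}\chi_x\chi_{x'}\|x-x'\|^2\le4r^2$.

**Step 2: the next extension.** Suppose that an envelope $m$ of size $B\ge1$ controls $\psi,\phi_1,\dots,\phi_{j-1}$. Set

$$R=4M^2B,\qquad\nu=\frac1{RM\sqrt p}.$$

For $z\notin S$, let $q(z)$ minimize over $q\in H$ the function

$$\|q-(z-\psi(z))\|^2+M^2\|m(z)\odot Aq\|^2+R^2\big\|(Aq,\nu r(z))\big\|_p^2 .\tag{11}$$

Put $q=0$ on $S$, and define $\phi_j(z)=z-q(z)$.

Write $w=(Aq,\nu r)$ and $\lambda=\|w\|_p$. Comparison with $q=0$ shows that the minimum in (11) is at most $3r^2$. Therefore

$$\|q\|\le4r,\qquad\|Aq\|_\infty\le\lambda,\qquad\nu r\le\lambda\le2r/R .\tag{12}$$

The objective is smooth and strongly convex in $q$, so $q(z)$ is smooth outside $S$ by the implicit function theorem. By (12), it is continuous on $H$.

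Put $\bar w=w/\lambda$ and $\mu_k=\bar w_k^{\,p-2}$. The vector $w$ has at most $n^2$ entries, so $0\le\mu_k\le1$ and $\sum_k\mu_k\le4$. The vector $b=\sqrt\mu\odot\bar w$ has norm one. The Hessian of $\frac12\|\cdot\|_p^2$ at $w$ is

$$\operatorname{diag}(\sqrt\mu)\,W\operatorname{diag}(\sqrt\mu),\qquad W=(p-1)I-(p-2)bb^T,\qquad I\preceq W\preceq pI .$$

Let $h=R\sqrt\mu\odot\dot w$, and write $\dot\psi=A^T(m\odot\xi)$ with $\|\xi\|\le1$. Differentiating the first-order condition for (11) gives

$$\dot\phi_j=\dot z-\dot q=A^T\big[m\odot(\zeta+M^2m\odot A\dot q)\big]+A^T\big[R\sqrt\mu\odot Wh\big]_{\mathcal I},\tag{13}$$

where $\zeta=\xi+2M^2\dot m\odot Aq$, and the subscript $\mathcal I$ omits the last entry. By (12), $\|\zeta\|\le1+4M^2B/R=2$.

Set $U=M\|m\odot A\dot q\|$ and $V=\langle Wh,h\rangle^{1/2}$. Then $\|h\|\le V$ and $\|Wh\|\le\sqrt p\,V$. Take the inner product of (13) with $\dot q$, and use $\dot w=(A\dot q,\nu\dot r)$. This gives

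$$\langle\dot z-\dot q,\dot q\rangle\ge U^2-\frac{2U}M+V^2-\frac VM\ge\frac{U^2+V^2}2-\frac3{M^2}.$$

The left side equals $\frac14-\|\dot q-\dot z/2\|^2$. Since $M\ge4$ and $3/M^2\le\gamma$, we conclude that

$$U\le1,\qquad V\le1,\qquad\|\dot q-\dot z/2\|^2\le\tfrac14+\gamma .\tag{14}$$

A segment meets $S$ in finitely many points, so integration gives $\|\Delta q-e/2\|^2\le(\frac14+\gamma)\|e\|^2$. This is (7).

**Step 3: orthogonality.** For $i<j$, the envelope $m$ controls $\phi_i$. By integrating the derivative of $\phi_i$, we see that (8) follows if

$$\|m(z^*)\odot A\Delta q\|\le\gamma\|e\|\tag{15}$$

for every $z^*\notin S$ on the segment between $z$ and $z'$. Let $\bar r$ be the maximum of $r$ on this segment.

If $\bar r\le2\|e\|$, then (12) bounds the left side of (15) by $4B\bar r/R\le2\|e\|/M^2$, as required.

Otherwise $r\ge\bar r/2$ on the whole segment, and we write

$$m(z^*)\odot A\Delta q=\Delta(m\odot Aq)+(m(z^*)-m(z))\odot Aq(z)-(m(z^*)-m(z'))\odot Aq(z').$$

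By (12) and (14), the derivative of $m\odot Aq$ has norm at most $1/M+2B/R$. The norms of the last two terms sum to at most $(2B\|e\|/\bar r)(2\bar r/R)$. The total is at most $(1/M+6B/R)\|e\|\le2\|e\|/M$, which proves (15).

**Step 4: the next envelope.** For $k\in\mathcal I$, put $m^*_k=R(\mu_k+n^{-2})^{1/2}$. By (13) and (14),

$$\dot\phi_j=A^T(m\odot\xi_1+m^*\odot\xi_2),\qquad\|\xi_1\|\le2M,\quad\|\xi_2\|\le\sqrt p .$$

The Cauchy–Schwarz inequality in each entry shows that

$$m^{\rm new}_k=\big(8M^2m_k^2+2p\,(m_k^*)^2\big)^{1/2}$$

controls $\phi_j$. It also controls all the earlier maps, since $m^{\rm new}\ge m$.

It remains to bound its size. We have $\|m^*\|\le\sqrt5R$. Considering separately $|\bar w_k|\ge1/2$ and $|\bar w_k|<1/2$ gives

$$|\bar w_k|^{p/2-2}=|\bar w_k|^L\le2(\mu_k+n^{-2})^{1/2}.$$

Since $|\dot\mu_k|=(p-2)\sqrt{\mu_k}\,|\bar w_k|^{p/2-2}|\dot{\bar w}_k|$, it follows that $|\dot m^*_k|\le Rp\sqrt{\mu_k}\,|\dot{\bar w}_k|$. Differentiating $\bar w=w/\lambda$ gives

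$$R\lambda\sqrt\mu\odot\dot{\bar w}=h-\langle b,h\rangle b,$$

which has norm at most one. Hence $\|\dot m^*\|\le p/\lambda\le p^{3/2}MR/r$. The new envelope therefore has size at most

$$\sqrt8\,MB+\sqrt2\,p^2MR\le9p^2M^3B .$$

After $J$ rounds, one envelope of size $4p^2(9p^2M^3)^J\le(CL/\gamma)^{4J}$ controls all the maps. Since $\|m\odot\xi\|_1\le\|m\|\|\xi\|$, integration gives (9). ∎

### A.2 Lemma 1 Proof Details

Consider the curve on the unit sphere of $\mathbb R^3$ given by

$$\beta(t)=\frac{(\exp(-t),\ \sqrt2,\ \exp(t))}{2\cosh t}.$$

It runs from $(1,0,0)$ to $(0,0,1)$. Its speed equals its middle coordinate $\omega(t)=1/(\sqrt2\cosh t)$, and its length is $\pi/\sqrt2<3$.

Choose points $t_1<\dots<t_{J-1}$ with spacing $\sqrt\delta/4$, such that $t_1\le-\log(4/\tau)$ and $t_{J-1}\ge\log(4/\tau)$. This is possible with $J\le C\delta^{-1/2}\log(1/\tau)$. Put $\beta_j=\beta(t_j)$, $\beta_0=(1,0,0)$ and $\beta_J=(0,0,1)$. Let $\omega_j$ be the middle coordinate of $\beta_j$. Since $\log\omega$ is 1-Lipschitz and $\omega(t)\le\sqrt2\exp(-|t|)$,

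$$\|\beta_j-\beta_{j-1}\|^2\le(\delta\omega_j^2+\tau)/4\qquad(1\le j\le J).\tag{16}$$

Apply Lemma 2 with $\gamma=\tau/(100J)$. Set $\phi_0=0$ and $\phi_{J+1}=\mathrm{id}$, and define

$$f=(f^-,f^0,f^+)=\sum_{j=0}^J\beta_j\otimes(\phi_{j+1}-\phi_j)=\beta_J\otimes\mathrm{id}-\sum_{j=1}^J(\beta_j-\beta_{j-1})\otimes\phi_j .$$

The first expression shows that $f(x)=(x,0,0)$ on $S$. The second, with (9), gives (3) for $\Lambda=3(CL/\gamma)^{4J}$, which satisfies the stated bound.

To prove (2), divide all differences by $\|e\|$, so that $\|e\|=1$. Let $a_j=\langle\Delta\phi_j,e\rangle$, so that $a_0=0$ and $a_{J+1}=1$. For $1\le j\le J$, put

$$g_j=\langle\Delta\phi_j,e-\Delta\phi_j\rangle+\gamma\ge0,$$

and put $g_0=g_{J+1}=0$. By (8),

$$\langle\Delta\phi_i,\Delta\phi_j\rangle=a_{\min\{i,j\}}-\mathbf 1_{i=j}\,g_j+E_{ij},$$

where $|E_{ij}|\le\gamma$, and $E_{ij}=0$ unless $1\le i,j\le J$. Summation by parts now gives, for any vectors or scalars $b_0,\dots,b_J$,

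$$\Big\|\sum_{j=0}^Jb_j\otimes(\Delta\phi_{j+1}-\Delta\phi_j)\Big\|^2=\sum_{j=0}^J\|b_j\|^2(a_{j+1}-a_j)-\sum_{j=1}^J\|b_j-b_{j-1}\|^2g_j+E,\tag{17}$$

where $|E|\le\gamma\big(\sum_{j=1}^J\|b_j-b_{j-1}\|\big)^2$.

We use (17) three times. First, taking $b$ to be the indicator of one index gives $a_{j+1}-a_j\ge g_j-4\gamma$. In particular, $\sum_jg_j\le2$.

Second, put $Q=\sum_j\omega_j^2g_j$ and take $b_j=\beta_j$. By (16),

$$\big|\|\Delta f\|^2-1\big|\le\delta Q/4+\tau/2+9\gamma .$$

Third, take $b_j=\omega_j$ to obtain

$$\|\Delta f^0\|^2\ge Q-4\gamma(J+1)-\delta Q/4-\tau/2-9\gamma\ge Q/2-\tau .$$

Substituting $Q\le2\|\Delta f^0\|^2+2\tau$ in the second estimate proves (2). ∎

## B Proof of Theorem 1

### B.1 Properties of the Components

A *cut* below $v$ is a set of nodes in the subtree of $v$ that meets each path from $v$ to a leaf exactly once. An *antichain* is a set of nodes of which none is a strict ancestor of another. Every antichain in the subtree of $v$ is contained in a cut below $v$.

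**Lemma 3.** *For any two times, any node $v$, and any cut $\mathcal C$ below $v$,*

$$\Big|\sum_{w\in\mathcal C}\|\Delta u_w\|^2-\|\Delta u_v\|^2\Big|\le\epsilon\|\Delta u_v\|^2 .$$

*Proof.* Let $X$ be the maximum of $\sum_{w\in\mathcal C}\|\Delta u_w\|^2$ over all cuts below $v$. Sum (2) over the nodes of the subtree lying strictly above $\mathcal C$. Their middle children all belong to $\mathcal C$, so the terms containing $\delta$ total at most $\delta X$. The nodes themselves form at most $L$ antichains, so the terms containing $\tau$ total at most $\tau LX$.

The error is therefore at most $\epsilon X/2$. Applying this to a maximizing cut gives $X\le2\|\Delta u_v\|^2$, and the result follows. ∎

By induction, $u_v(1)=0$ for every $v$. Comparing time $t$ with time $1$ in Lemma 3 gives

$$\|u_v(t)\|/\sqrt2\le\rho_v(t)\le\sqrt2\,\|u_v(t)\|.\tag{18}$$

**Lemma 4.** *Let $v$ be an output node. Then $o_v(t)=0$ for $t<t_v$. For any two times,*

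$$\|\Delta u_v\|_v\le2L\Lambda\|\Delta u_{\hat v}\|.$$

*Consequently, $\|u_v(t)\|_v\le2\sqrt2\,L\Lambda\,\rho_{\hat v}(t)$ for every $t$.*

*Proof.* Each $S_w$ contains $u_w(1)=0$, so a zero component has only zero descendants. Hence, if $t\le\max w^-$, all components in the subtrees of $w^0$ and $w^+$ vanish at time $t$.

It follows that $u_v(t)=0$ when $v$ is a leaf and $t<t_v$. It also follows that, if $v$ is an interval and $t\le\max v$, every leaf to the right of $v$ has zero component. For an internal node $v$, we then have $N_v=\rho_v$, so $\theta_v=0$. This proves the first assertion.

The second assertion is immediate for the last leaf, and follows from (3) for a middle leaf. Any other output node $v$ is reached from $\hat v^-$ by passing to the right child at most $L-1$ times. Thus

$$\Delta u_v=\Delta u_{\hat v^-}-\sum_w(\Delta u_w-\Delta u_{w^+}),$$

where $w$ runs along the path from $\hat v^-$ to $v$, excluding $v$. Apply (3) to each term, using $\|\Delta u_w\|\le\sqrt2\|\Delta u_{\hat v}\|$ from Lemma 3.

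The final assertion follows by comparing with time $1$ and using (18). ∎

### B.2 Properties of the Stopping Weights

**Lemma 5.** *Let $\rho,\rho'$ be nonnegative vectors indexed by the leaves, with weights $c_v,c_v'$. Summing over output nodes,*

$$\sum_v\rho_v\rho_v'(c_v-c_v')^2\le C\epsilon^2\|\rho-\rho'\|^2,\tag{19}$$

$$\sum_v\rho_{\hat v}\rho_{\hat v}'(c_v-c_v')^2\le CL^3\Gamma^2\|\rho-\rho'\|^2.\tag{20}$$

*Further, for every $b>0$, at most $CL^2\Gamma^2\log(2+\|\rho\|/b)$ output nodes satisfy both $c_v\ne0$ and $\rho_{\hat v}\ge b$.*

*Proof.* Move along the segment $(1-\alpha)\rho+\alpha\rho'$, and let a dot denote differentiation in $\alpha$. Until we integrate, all quantities are evaluated at a point with $0<\alpha<1$. Each leaf entry is either positive or identically zero on this interval, so all weights are locally Lipschitz there.

Let $h_w=|\dot N_w/N_w-\dot\rho_w/\rho_w|$ when $\rho_w>0$, and let $h_w=0$ otherwise. We claim that every antichain $\mathcal C$ satisfies

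$$\sum_{w\in\mathcal C}\rho_w^2h_w^2\le9\|\dot\rho\|^2 .\tag{21}$$

Complete $\mathcal C$ to a cut below the root, discard the nodes with $\rho_w=0$, and list the rest from right to left. Then $\dot N_w/N_w$ is the running average of the numbers $\dot\rho_w/\rho_w$, with weights $\rho_w^2$. Fact 3 gives

$$\sum_w\rho_w^2(\dot N_w/N_w)^2\le4\sum_w\dot\rho_w^2\le4\|\dot\rho\|^2.$$

The triangle inequality now gives (21).

By (4), almost everywhere,

$$|\dot\theta_w|\le\epsilon(\theta_w+L^{-1/2})h_w .\tag{22}$$

Moreover, $\dot\theta_w=0$ unless $w$ is an internal left child with $N_w\le\Gamma\rho_w$.

**The derivative bound for (19).** The identity

$$\Big(\frac{d}{d\alpha}(\kappa\sin\theta)\Big)^2+\Big(\frac{d}{d\alpha}(\kappa\cos\theta)\Big)^2=\dot\kappa^2+\kappa^2\dot\theta^2$$

shows that $\sum\dot c_v^2=\sum\kappa_v^2\dot\theta_v^2$ along each path from the root to a leaf. Multiply by the squared entry of that leaf and sum over the leaves. By (22),

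$$\sum_v\rho_v^2\dot c_v^2\le\epsilon^2\sum_{w\text{ internal}}\ell_w\rho_w^2h_w^2,\qquad\ell_w=\kappa_w^2(\theta_w+L^{-1/2})^2 .$$

Since $\theta\le(\pi/2)\sin\theta$ on $[0,\pi/2]$, the numbers $\ell_w$ sum to at most $\pi^2/2+2<7$ along any path.

Assign to each internal node $w$ a half-open interval of length $\ell_w$, beginning where the interval of its parent ends, or at zero for the root. All these intervals lie in $[0,7]$. The nodes whose intervals contain a given number form an antichain. Integrating (21) over that number gives

$$\sum_v\rho_v^2\dot c_v^2\le63\epsilon^2\|\dot\rho\|^2 .\tag{23}$$

**The derivative bound for (20).** We have $\dot c_v^2\le L\sum_w\dot\theta_w^2$, where $w$ ranges over the internal left children at or above $v$.

Fix such a $w$ with $\dot\theta_w\ne0$, and let $a$ be its parent. Every output node $v$ in the subtree of $w$ has its source in the subtree of $a$. Hence

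$$\sum_{v\text{ in the subtree of }w}\rho_{\hat v}^2\le3L\rho_a^2\le3LN_w^2\le3L\Gamma^2\rho_w^2 .$$

Using (22), and then (21) at each depth, we obtain

$$\sum_v\rho_{\hat v}^2\dot c_v^2\le3L^2\Gamma^2\sum_w\rho_w^2\dot\theta_w^2\le CL^3\Gamma^2\|\dot\rho\|^2 .\tag{24}$$

**Integration.** We now let $\rho,\rho'$ again denote the endpoints. The last leaf has constant weight one, and terms with $\rho_{\hat v}\rho'_{\hat v}=0$ contribute to neither (19) nor (20).

For any other $v$, each internal left child $w$ at or above $v$ has $N_w\ge\rho_{\hat v}>0$ on the closed segment. Since (4) is a Lipschitz function of $\rho_w/N_w\in[0,1]$, the weight $c_v$ is Lipschitz on the closed segment.

Nonnegativity of the entries gives $\rho_v(\alpha)^2\ge2\alpha(1-\alpha)\rho_v\rho_v'$. By Minkowski's inequality,

$$\Big(\sum_v\rho_v\rho_v'(c_v-c_v')^2\Big)^{1/2}\le\int_0^1\frac{\big(\sum_v\rho_v(\alpha)^2\dot c_v(\alpha)^2\big)^{1/2}}{\sqrt{2\alpha(1-\alpha)}}\,d\alpha .$$

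Thus (23) implies (19). In the same way, (24) implies (20).

**Counting.** Call an internal left child $w$ *heavy* if $\rho_w\ge b$ and $\theta_w<\pi/2$. In that case $N_w<\Gamma\rho_w$. If $w'$ is a heavy node to its right at the same depth, then

$$N_{w'}^2\le N_w^2-\rho_w^2\le(1-\Gamma^{-2})N_w^2 .$$

For heavy nodes, $b\le N_w\le\|\rho\|$. There are therefore at most $C\Gamma^2\log(2+\|\rho\|/b)$ of them at each depth.

Suppose that $v$ is not the last leaf, that $c_v\ne0$, and that $\rho_{\hat v}\ge b$. The node $\hat v$ is reached by zero or more right steps from a node $w$ that is either the root or an internal left child. In the second case, $w$ is heavy: we have $\rho_w\ge\rho_{\hat v}$, and $c_v\ne0$ forces $\cos\theta_w>0$. Each such $w$ accounts for at most $L$ sources, hence at most $3L$ output nodes. Summing over the depths completes the proof. ∎

### B.3 Theorem 1 Proof Details

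Fix two times $s,t$. If $x_s=x_t$, then all components and weights agree at these times, and Lemma 4 gives $y_s=y_t$.

Otherwise, measure all lengths in units of $\|x_s-x_t\|$. Write $\rho=\rho(s)$ and $\rho'=\rho(t)$. By Lemma 3, (18), and the hypothesis on the pair,

$$\|\rho-\rho'\|^2\le2,\qquad\|\rho\|,\|\rho'\|\le2\Phi .$$

**Step 1: stopping preserves the distance.** Let $Z_v(t)$ be the concatenation of the leaf components in the subtree of $v$, so that $\|Z_v(t)\|=\rho_v(t)$. The squared weights sum to one along each path. Expanding the squares therefore gives the identity

$$\sum_v\|\Delta(c_vZ_v)\|^2=\|\Delta Z_{\rm root}\|^2+\sum_v(\Delta c_v)^2\langle Z_v(s),Z_v(t)\rangle .$$

By Lemma 3 and (19), the right side is $1+O(\epsilon)$.

Put $r_v=|\Delta c_v|\sqrt{\rho_v\rho_v'}$. There are two product rules,

$$\Delta o_v=c_v(s)\Delta u_v+(\Delta c_v)u_v(t)=c_v(t)\Delta u_v+(\Delta c_v)u_v(s).\tag{25}$$

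Choose the one whose last term is evaluated at the time with smaller $\rho_v$, and use the same rule for $\Delta(c_vZ_v)$. By (18), the last terms have norms at most $\sqrt2\,r_v$ and $r_v$, respectively. Lemma 3 also gives $\big|\|\Delta u_v\|-\|\Delta Z_v\|\big|\le\epsilon\|\Delta Z_v\|$. Hence

$$\big|\|\Delta o_v\|-\|\Delta(c_vZ_v)\|\big|\le\epsilon\|\Delta(c_vZ_v)\|+3r_v .$$

Since $\sum_vr_v^2\le C\epsilon^2$ by (19), we conclude that

$$\sum_v\|\Delta o_v\|^2=1+O(\epsilon).\tag{26}$$

**Step 2: compression preserves the distance.** Use (25) again, now choosing the time with smaller $\rho_{\hat v}$. Lemma 4 gives

$$\|\Delta o_v\|_v\le2L\Lambda\Big(\|\Delta u_{\hat v}\|+\sqrt2\,|\Delta c_v|\sqrt{\rho_{\hat v}\rho'_{\hat v}}\Big).$$

Each node is the source of at most three output nodes, so $\sum_v\|\Delta u_{\hat v}\|^2\le CL$ by Lemma 3. Together with (20), this gives

$$\sum_v\|\Delta o_v\|_v^2\le CL^5\Lambda^2\Gamma^2 .$$

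By (5), (26), and the choice of $\eta$,

$$\sum_v\|G_v\Delta o_v\|^2=1+O(\epsilon).\tag{27}$$

**Step 3: superposition preserves the distance.** By the first assertion of Lemma 4,

$$y_s-y_t=\sum_v\sigma_v\otimes G_v\Delta o_v,$$

where the sum runs over all output nodes.

Put $b=\epsilon/(nL\Lambda)$. Let $T$ be the set of output nodes that satisfy both $c_v\ne0$ and $\rho_{\hat v}\ge b$ at one or both of the two times. Lemma 5 gives $|T|\le k$, provided the constant in the definition of $k$ is large enough.

If $v\notin T$, then (5) and Lemma 4 give $\|G_vo_v\|\le4L\Lambda b$ at both times. Hence

$$\sum_{v\notin T}\|G_v\Delta o_v\|\le24\epsilon .$$

Apply Fact 2, in each of the $d_0$ coordinates, to the sum over $T$. Bound the remaining sum by the triangle inequality, using $\|\sigma_v\|\le2$. With (27), this yields

$$\|y_s-y_t\|=1+O(\epsilon).$$

**Step 4: the dimension.** The dimension in (6) is at most

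$$C\eta^{-2}L\cdot\epsilon^{-2}k\log(3n/\epsilon)\le(L\Lambda\Gamma/\epsilon)^C\log(2\Phi).$$

Lemma 1 gives $\log\Lambda\le C\epsilon^{-1/2}\log^2(L/\epsilon)$, and by definition $\log\Gamma\le C\epsilon^{-1}\log L$. Both are at most $C\epsilon^{-1}\log^2L$. Therefore

$$d\le\exp\big(C\epsilon^{-1}(\log\log n)^2\big)\log(2\Phi).$$

All constants implicit in Steps 1–3 are absolute. Running the construction with $\epsilon/C$ in place of $\epsilon$ proves the theorem. ∎
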